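# Online Linear Quadratic Tracking under Convex Constraints with Minimax Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system can track a bounded, sequentially revealed reference with dynamic regret $O(1+L)$, where $L$ is the path length of the reference. We extend this guarantee to convex state and input constraints and nonsmooth convex penalties. The benchmark is the optimal offline controller, and the constraints may be active at the optimal steady state. For every instance in which the reference affects that steady state, we determine the minimax regret up to constant factors. One controller attains it without knowing $L$ or the horizon $T$. The bound $O(1+L)$ holds if and only if the optimal steady states can be steered to the origin at uniformly bounded cost. In general a factor $\log(T/L)$ is lost at most, and this loss occurs for a scalar unstable system with a saturated input.

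**Index Terms.** Optimal Tracking, Online Control, Constrained Control.

## I. Introduction

Linear quadratic tracking (LQT) asks a linear system to follow a reference at the least quadratic cost. When the reference is revealed step by step, a controller is judged by its dynamic regret, that is, its excess cost over a controller that knows the whole reference. Karapetyan, Bolliger, Tsiamis, Balta and Lygeros [1, Theorem IV.1] proved that their algorithm SS-OGD has regret $O(1+L(T))$, where $L(T)$ is the path length. Their theorem concerns unconstrained systems. With limited actuators, the best response to a distant target may be to wait on the boundary of the feasible set. Such a position can be costly or impossible to leave when the target moves, and only the offline controller knows when to start leaving.

This letter quantifies that effect. We keep the assumptions, information pattern and offline benchmark of [1], and add a convex term to the cost that may encode hard constraints. Let $\bar\gamma_w$ be the largest loss per step caused by using only steady states from which the system can be regulated to the origin at cost at most $w$. We show that the minimax regret has order

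$$\inf_{w\ge1}\{w(1+L)+T\bar\gamma_w\}.$$

The upper bound is attained by a controller that we call budgeted steady state interpolation (BSI). The lower bound holds for each fixed nondegenerate instance. Without constraints, the formula recovers the rate of [1] and proves it optimal for each such plant. With constraints, the rates $L$, $L\log\log(T/L)$ and $L\log(T/L)$ all occur.

For unconstrained systems, path length bounds and a lower bound on a constructed instance appear in [2]. Goel and Hassibi [3] obtain an optimal bound in terms of squared increments of the disturbance. We do not sharpen their result in its setting, but we prove that no bound of that form extends to ours. Targets with autoregressive dynamics are treated in [4]. Regret against classes of policies is studied in [5], [6], and the rates in [6] for general policies assume a bounded cost of recovering from a change of reference.

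The closest constrained result is that of Nonhoff and Müller [7], who prove a linear path length bound for polytopic constraints. They require each stage cost to be minimized at a feasible steady state with a fixed margin from the state constraints. They also require that any two feasible states can be joined in a fixed number of steps. The later work [8] allows more general costs but compares with steady states in a tightened set. The bounds in [9] rely on predictions and on perturbation estimates for the optimal trajectory. We need none of these conditions. Our controller borrows artificial steady states from [10] and scaling about a steady state from [11]. The analysis borrows rotated costs from economic predictive control [12], [13].

*Notation:* Norms are Euclidean or spectral, and $\|x\|_Q^2=x^\top Qx$. A state-input pair $z=(x,u)$ has components $z^x$ and $z^u$. A function is closed if it is lower semicontinuous, and $\operatorname{dom}$ denotes the set where it is finite. The positive constants $c,C$ may change from line to line. They depend only on the *instance* $(A,B,Q,R,P,g,\bar R,x_0)$ defined below.

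## II. Problem Statement

The system is

$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\tag{1}$$

with known $A$ and $B$. For a reference $\mathbf r=(r_0,\dots,r_T)$, the cost is

$$J(u,\mathbf r)=\|x_T-r_T\|_P^2+\sum_{t=0}^{T-1}\Big(\|x_t-r_t\|_Q^2+\|u_t\|_R^2+g(x_t,u_t)\Big).\tag{2}$$

Here $P,Q\succeq0$, and the known function $g$ takes values in $[0,\infty]$. A constraint is imposed by setting $g=\infty$ where it is violated. The problem in [1] is the case $g=0$, with $P$ the Riccati solution.

At time $t$, a causal policy $\pi$ sees $x_t$ and $r_0,\dots,r_t$ and selects $u_t$. Only then is $r_{t+1}$ revealed. The dynamic regret is

$$\mathcal R^\pi(\mathbf r)=J(u^\pi,\mathbf r)-\inf_uJ(u,\mathbf r).\tag{3}$$

A finite regret bound therefore includes constraint satisfaction at every stage.

**Assumption 1 (Bounded reference).** $\|r_t\|\le\bar R$ for all $t$, where $\bar R>0$.

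**Assumption 2 (Standard LQR conditions).** $R\succ0$, $(A,B)$ is stabilizable, and $(Q^{1/2},A)$ is detectable.

**Assumption 3 (Convex constraints and penalties).** The function $g$ is closed, convex and finite near the origin, and $g(0)=0$. For the zero reference, some infinite trajectory from $x_0$ has a finite sum of stage costs.

The first two assumptions are those of [1]. For $g=0$ they imply the third. All three are in force throughout, and all reference values have norm at most $\bar R$.

**Definition II.1 (Path length and minimax regret).** Let $\Delta r_t=r_{t+1}-r_t$ and $L(T)=\sum_{t=0}^{T-1}\|\Delta r_t\|$. The minimax regret is

$$\mathcal M(T,L)=\inf_\pi\ \sup_{\mathbf r:\,L(T)\le L}\mathcal R^\pi(\mathbf r),$$

where $\pi$ ranges over causal policies, which may depend on $T$ and $L$.

## III. The BSI Algorithm

We first measure how hard it is to leave a state. For a matrix $\Pi\succeq0$, define the rotated stage cost and the *return cost*

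$$\begin{aligned}f(x,u)&=\|x\|_Q^2+\|u\|_R^2+g(x,u)+\|x\|_\Pi^2-\|Ax+Bu\|_\Pi^2,\\ W(x)&=\inf\sum_{k=0}^\infty f(z_k),\end{aligned}\tag{4}$$

where the infimum is over trajectories of (1) from $x$.

**Lemma III.1.** There are $\Pi\succeq0$, $\mu>0$ and $\rho\in(0,1]$ with the following properties.

1. The function $f-\mu\|\cdot\|^2$ is convex and nonnegative, and $f(0)=0$.
2. $W$ is closed and convex, $W(0)=0$, and $W(x)\ge\mu\|x\|^2$. Each $y\in\operatorname{dom}W$ has an input $v(y)$ with $W(y)=f(y,v(y))+W(Ay+Bv(y))$.
3. $f(z)\le1$ for $\|z\|\le\rho$, and $W(x)\le1$ for $\|x\|\le\rho$.
4. $W(x)-\|x\|_\Pi^2$ is the optimal infinite horizon cost from $x$ for the zero reference. In particular, $W(x_0)<\infty$.

If $Q\succ0$, one can take $\Pi=0$.

The proof is in Appendix I. Put $E=[A-I\ \ B]$, so that $z$ is a steady state exactly when $Ez=0$. By stabilizability, $E$ has full row rank. For a *budget* $w\in[1,\infty]$, let

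$$\begin{gathered}\ell_r(z)=f(z)-2r^\top Qz^x,\qquad S_w=\{z:Ez=0,\ W(z^x)\le w\},\\ V_w(r)=\min_{z\in S_w}\ell_r(z).\end{gathered}\tag{5}$$

Denote the unique minimizer by $s_w(r)$. For $w=\infty$ we drop the subscript, so $s(r)$ is the optimal steady state for $r$. With $\beta=2\|Q\|$, $D=\beta\bar R/\mu$ and $G=\beta\bar RD$,

$$\begin{gathered}\|s_w(r)\|\le D,\qquad f(s_w(r))\le G,\qquad -G\le V_w(r)\le0,\\ |V_w(r)-V_w(r')|\le\beta D\|r-r'\|,\qquad \|s_w(r)-s_w(r')\|\le\tfrac{\beta}{2\mu}\|r-r'\|.\end{gathered}\tag{6}$$

Indeed, comparing the minimizer $s$ with $0\in S_w$ gives $\mu\|s\|^2\le f(s)\le\beta\bar R\|s\|$, which yields the first four claims. For the last, add the inequality $\ell_r(s_w(r'))\ge V_w(r)+\mu\|s_w(r')-s_w(r)\|^2$ to its version with $r$ and $r'$ exchanged.

The price of the budget is the *gap*

$$\gamma_w(r)=V_w(r)-V(r)\in[0,G],\qquad \bar\gamma_w=\max_{\|r\|\le\bar R}\gamma_w(r).\tag{7}$$

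The gap $\gamma_w(r)$ is nonincreasing in $w$. It vanishes exactly when $W(s(r)^x)\le w$. From now on, fix

$$\kappa=\frac{\rho}{4(1+D)},\qquad a=\frac2\kappa.$$

**Lemma III.2.** $\bar\gamma_w\le Ce^{-cw}$ for all $w\ge1$.

*Proof.* Let $s=s(r)$. Consider a state $(1-\varepsilon)s^x+\varepsilon y$ with $0<\varepsilon<1$ and $\|y\|\le\rho$. The optimal trajectory $(y_i,v_i)$ from $y$ in (4) costs at most $1$. Hence $\|y_k\|\le\rho/2$ for some $k\le N:=\lceil4/(\mu\rho^2)\rceil$.

The pairs $(1-\varepsilon)s+\varepsilon(y_i,v_i)$ also form a trajectory. By convexity, its first $k$ steps cost at most $NG+1$. It reaches $(1-\varepsilon')s^x+\varepsilon'y'$, where

$$\varepsilon'=\min\{1,(1+\kappa)\varepsilon\},\qquad \varepsilon'y'=\varepsilon y_k+(\varepsilon'-\varepsilon)s^x.$$

Since $\|y'\|\le\rho/2+\kappa D\le\rho$, we can repeat this until $\varepsilon'=1$ and then finish at cost at most $1$. Starting with $y=0$ gives

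$$W((1-\varepsilon)s^x)\le C(1+\log(1/\varepsilon)).$$

Also, $\ell_r((1-\varepsilon)s)\le(1-\varepsilon)V(r)\le V(r)+\varepsilon G$. Take $\varepsilon=e^{1-w/C}$ if $w>C$, and use $\bar\gamma_w\le G$ otherwise. ∎

The controller splits the state into a part that rests at a steady state and a part that returns to the origin. For finite $w$ and $s\in S_w$, define the nonnegative convex offset

$$O_{w,r}(s)=\ell_r(s)-V_w(r)+\|s-s_w(r)\|.$$

The split is chosen by the program

$$\begin{aligned}\Phi_w(x,r)=\min_{\varepsilon,s,y}\quad&\varepsilon\,(a+W(y))\\ \text{subject to}\quad&x=(1-\varepsilon)s^x+\varepsilon y,\qquad(1-\varepsilon)O_{w,r}(s)\le\varepsilon,\\ &\varepsilon\in[0,1],\quad s\in S_w\cap\operatorname{dom}f,\quad\|s\|\le D,\quad y\in\operatorname{dom}W.\end{aligned}\tag{8}$$

It is convex in the variables $(\varepsilon,(1-\varepsilon)s,\varepsilon y)$. A minimizer determines the input

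$$u=(1-\varepsilon)s^u+\varepsilon v(y).\tag{9}$$

BSI runs in phases of constant budget. The first phase starts at time $0$ with $w_0=1$. At time $t$, in a phase that started at time $\tau$, the controller does the following.

1. It solves (8) for $(w_t,x_t,r_t)$, applies (9), and observes $r_{t+1}$.
2. If $\sum_{i=\tau}^t\gamma_{w_t}(r_i)\ge w_t$, it ends the phase and sets $w_{t+1}=2w_t$.
3. Otherwise, if $\sum_{i=\tau}^t\|\Delta r_i\|\ge1$, it ends the phase and sets $w_{t+1}=\max\{1,w_t/2\}$.
4. Otherwise, it continues the phase with $w_{t+1}=w_t$.

The next result shows that the controller is always well defined and that $\Phi$ pays for its transients.

**Theorem III.3.** Let $1\le w<\infty$ and $W(x)<\infty$. Then (8) has a minimizer. With $u$ given by (9), the successor $x^+=Ax+Bu$ satisfies $W(x^+)<\infty$, and

$$W(x)-w\le\Phi_w(x,r)\le a+W(x),\tag{10}$$

$$\Phi_w(x,r')\le\Phi_w(x,r)+Cw\|r-r'\|,\tag{11}$$

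$$\max\{0,\ \ell_r(x,u)-V_w(r)\}\le C\big(\Phi_w(x,r)-\Phi_w(x^+,r)\big).\tag{12}$$

The constants do not depend on $w$.

The proof is in Appendix II.

## IV. Regret Analysis

Define the rate

$$\mathcal E(T,L)=\inf_{w\ge1}\{w(1+L)+T\bar\gamma_w\}.$$

**Theorem IV.1.** Let Assumptions 1–3 hold.

(i) For every horizon and every reference,

$$\mathcal R^{\rm BSI}(\mathbf r)\le C\inf_{w\ge1}\Big\{w(1+L(T))+\sum_{t=0}^{T-1}\gamma_w(r_t)\Big\}\le C\,\mathcal E(T,L(T)).$$

(ii) Suppose that $s(r)\ne0$ for some $\|r\|\le\bar R$. Then there is $L_0$, depending only on the instance, such that

$$c\,\mathcal E(T,L)\le\mathcal M(T,L)\le C\,\mathcal E(T,L)\qquad\text{whenever }L_0\le L\le2\bar RT.$$

The hypothesis in (ii) excludes only instances whose optimal steady state ignores the reference. No reference has path length above $2\bar RT$.

We prove the theorem after three lemmas. Let $h_r=\ell_r-V(r)$ and $z_t=(x_t,u_t)$, and define the excess cost

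$$X(u,\mathbf r)=\sum_{t=0}^{T-1}h_{r_t}(z_t)+\|x_T-r_T\|_P^2+\|x_T\|_\Pi^2,\qquad X^\star(\mathbf r)=\inf_uX(u,\mathbf r).$$

The terms containing $\Pi$ telescope, so $J-X$ does not depend on $u$. Thus

$$\mathcal R^\pi(\mathbf r)=X(u^\pi,\mathbf r)-X^\star(\mathbf r).\tag{13}$$

**Lemma IV.2.** For each $r$ there is $\lambda(r)$, with $\|\lambda(r)\|\le C$, such that

$$h_r(z)+\lambda(r)^\top Ez\ge\mu\|z-s(r)\|^2\qquad\text{for all }z.\tag{14}$$

*Proof.* The convex program $\min\{\ell_r(z):Ez=0\}$ has the feasible point $0$ in the interior of $\operatorname{dom}\ell_r$. It therefore has a Lagrange multiplier $\lambda(r)$ [14, Section 28]. The Lagrangian is strongly convex and minimized at $s(r)$, which gives (14). For $\|z\|\le\rho$ it follows that $-\lambda(r)^\top Ez\le h_r(z)\le1+\beta\bar R+G$. This bounds $\lambda(r)$, because $E$ has full row rank. ∎

Active constraints can make $\lambda(r)$ discontinuous, so its variation need not be bounded by $L(T)$. The next proof avoids this difficulty by averaging past multipliers at a rate adapted to the reference.

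**Lemma IV.3.** $X^\star(\mathbf r)\ge-C(1+L(T))$.

*Proof.* Since $V(r)\le\ell_r(s(r'))$,

$$h_r(z)\ge h_{r'}(z)-\beta\|r-r'\|\,\|z-s(r')\|.$$

Apply (14) at $r'$, then Young's inequality and (6), to get

$$\begin{aligned}h_r(z)+\lambda(r')^\top Ez&\ge\tfrac\mu2\|z-s(r')\|^2-\tfrac{\beta^2}{2\mu}\|r-r'\|^2\\&\ge\tfrac\mu4\|z-s(r)\|^2-\tfrac{\beta^2}{\mu}\|r-r'\|^2.\end{aligned}\tag{15}$$

Write $\delta_r$ for the point mass at $r$. Define finitely supported probability measures by $\nu_0=\delta_{r_0}$ and

$$b_t=\Big(\int\|r'-r_t\|^2d\nu_t(r')\Big)^{1/2},\qquad \eta_t=\frac{b_t}{2\bar R}\le1,\qquad \nu_{t+1}=(1-\eta_t)\nu_t+\eta_t\delta_{r_t}.$$

Minkowski's inequality gives

$$b_{t+1}\le\sqrt{1-\eta_t}\,b_t+\|\Delta r_t\|\le b_t-\frac{b_t^2}{4\bar R}+\|\Delta r_t\|.$$

Since $b_0=0$,

$$\sum_{t=0}^{T-1}b_t^2\le4\bar RL(T).\tag{16}$$

The averages $p_t=\int\lambda\,d\nu_t$ satisfy $\|p_t\|\le C$ and $\|p_{t+1}-p_t\|\le Cb_t$.

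Take any trajectory and put $\zeta_t=z_t-s(r_t)$. Averaging (15) over $r'\sim\nu_t$ yields

$$h_{r_t}(z_t)\ge\tfrac\mu4\|\zeta_t\|^2-Cb_t^2-p_t^\top Ez_t.\tag{17}$$

For $t\le T-2$ we have $Ez_t=s(r_{t+1})^x-s(r_t)^x+\zeta_{t+1}^x-\zeta_t^x$. Also, $Ez_{T-1}=E\zeta_{T-1}$. Summation by parts and (6) give

$$\sum_{t=0}^{T-1}p_t^\top Ez_t\le C\Big(L(T)+\|\zeta_0\|+\|\zeta_{T-1}\|+\sum_{t=1}^{T-2}b_{t-1}\|\zeta_t\|\Big).$$

Sum (17) and complete the square in each $\|\zeta_t\|$. This gives $\sum_th_{r_t}(z_t)\ge-C(1+L(T)+\sum_tb_t^2)$. The claim follows from (16), since the terminal terms of $X$ are nonnegative. ∎

**Lemma IV.4.** If $\Delta r_t\neq0$ for at most $k$ indices $t$, then $X^\star(\mathbf r)\le C(1+k)$.

The proof is in Appendix III. It constructs an offline trajectory that starts its return to the origin before each jump.

### A. Proof of Theorem IV.1(i)

Let $w^{(1)},\dots,w^{(k)}$ be the budgets of the phases that cover the times $0,\dots,T-1$. By Theorem III.3 and induction, all the programs (8) are feasible.

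**Cost of the phases.** Put $\Phi_t=\Phi_{w_t}(x_t,r_t)$ and $\Phi_t^+=\Phi_{w_t}(x_{t+1},r_t)$. By (12), $\Phi_t\ge\Phi_t^+\ge0$ and

$$h_{r_t}(z_t)\le C(\Phi_t-\Phi_t^+)+\gamma_{w_t}(r_t).$$

By (10), the terminal terms of $X$ are at most $C(1+W(x_T))\le C(w_{T-1}+\Phi_{T-1}^+)$. Hence

$$X(u^{\rm BSI},\mathbf r)\le C\Big(w_{T-1}+\Phi_0+\sum_{t=0}^{T-2}(\Phi_{t+1}-\Phi_t^+)\Big)+\sum_{t=0}^{T-1}\gamma_{w_t}(r_t),\tag{18}$$

where $\Phi_0\le a+W(x_0)$.

Consider a phase with budget $w$. Before its last step, the increments $\|\Delta r_t\|$ sum to less than $1$. By (11), the corresponding terms $\Phi_{t+1}-\Phi_t^+$ sum to at most $Cw$. At its last step, (10) gives

$$\Phi_{t+1}\le a+W(x_{t+1})\le a+w+\Phi_t^+.$$

The gaps in the phase sum to at most $w+G$. Therefore

$$X(u^{\rm BSI},\mathbf r)\le C\sum_{j=1}^kw^{(j)}.\tag{19}$$

**Sum of the budgets.** Fix a power of two $\omega\ge1$. Let $L_j$ and $\Gamma_j$ be the sums of $\|\Delta r_t\|$ and $\gamma_\omega(r_t)$ over phase $j$, and put $\Psi_j=|w^{(j)}-\omega|$. For $j<k$, we claim that

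$$w^{(j)}+2(\Psi_{j+1}-\Psi_j)\le3\Gamma_j+2\omega L_j.\tag{20}$$

Write $w=w^{(j)}$. There are four cases.

- If the phase ends by step 2 and $w<\omega$, then $\Psi$ falls by $w$. The left side is negative.
- If it ends by step 2 and $w\ge\omega$, the left side is $3w$. Moreover $\Gamma_j\ge w$, since $\gamma_\omega\ge\gamma_w$.
- If it ends by step 3 and $w>\omega$, then $\Psi$ falls by $w/2$. The left side is zero.
- If it ends by step 3 and $w\le\omega$, the left side is at most $2\omega$, and $L_j\ge1$.

Sum (20), and use $\Psi_1\le\omega$ and $w^{(k)}\le\omega+\Psi_k$, to obtain

$$\sum_{j=1}^kw^{(j)}\le3\omega+2\omega L(T)+3\sum_{t=0}^{T-1}\gamma_\omega(r_t).$$

Rounding any $w\ge1$ up to a power of two at most doubles it and does not increase the gaps. Part (i) now follows from (13), (19) and Lemma IV.3. ∎

The controller need not know $\bar R$ either. It can compute $D$ and $a$ from the least power of two, at least $1$, that bounds the references seen so far. This value changes at most $C$ times. By (10), each change adds at most $Cw_t$ to (18), so (19) still holds.

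### B. Proof of Theorem IV.1(ii)

The upper bound follows from (i). For the lower bound, we prove

$$\mathcal M(T,L)\ge c\,\mathcal E(T,L)-C(1+L)\qquad\text{for }L\ge2\bar R,\tag{21}$$

$$\mathcal M(T,L)\ge cL-C\qquad\text{for }2\bar R\le L\le2\bar RT.\tag{22}$$

For $L$ above a suitable $L_0$, (22) gives $1+L\le C\mathcal M(T,L)$, and then (21) gives the claim. Only (22) uses the hypothesis that $s(r)\ne0$ for some $r$.

Put $N=\lfloor L/(2\bar R)\rfloor\ge1$. Fix a policy $\pi$ whose cost is finite on every reference with $L(T)\le L$, since otherwise there is nothing to prove. Both arguments average over a distribution of references that does not depend on $\pi$. They therefore also bound the expected regret of randomized policies.

**Proof of (21).** Let $H=\lfloor T/(3N)\rfloor$. If $H=0$, then $\mathcal E(T,L)\le1+L+GT\le C(1+L)$ and the claim is immediate. Otherwise $T\le6NH$ and $1+L\le CN$, so

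$$\mathcal E(T,L)\le CN\psi,\qquad\psi:=\inf_{w\ge1}\{w+H\bar\gamma_w\}.$$

There is a single $r$ with

$$\inf_{w\ge1}\{w+H\gamma_w(r)\}\ge\psi/2.\tag{23}$$

If $\psi<2$, any $r$ will do. Otherwise, choose $r$ that maximizes $\gamma_{\psi/2}(r)$. The definition of $\psi$ gives $H\gamma_{\psi/2}(r)\ge\psi/2$, and (23) follows from monotonicity in $w$.

Form $N$ consecutive blocks of length $3H$. In each block, independently, the reference equals $r$ for the first $\tau$ steps and $0$ afterwards, where $\tau$ is uniform on $\{1,\dots,2H\}$. After the last block it stays at $0$. There are at most $2N$ jumps. Thus $L(T)\le L$, and $X^\star\le CN$ by Lemma IV.4.

Fix a block, condition on the earlier ones, and count time from its start. Let $\hat z_k=(\hat x_k,\hat u_k)$ be the trajectory of $\pi$ when $\tau=2H$. By causality, for every value of $\tau$ we have $z_k=\hat z_k$ for $k<\tau$, and $x_\tau=\hat x_\tau$. Put $s=s(r)$ and

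$$\tilde h(z)=h_r(z)+\lambda(r)^\top Ez\ge\mu\|z-s\|^2.$$

Since $\hat x_\tau-s^x=[A\ \ B](\hat z_{\tau-1}-s)$, we have $\|\hat x_\tau-\hat x_0\|^2\le C\sum_{k<\tau}\tilde h(\hat z_k)$. Therefore

$$\sum_{k<\tau}h_r(z_k)=\sum_{k<\tau}\tilde h(\hat z_k)-\lambda(r)^\top(\hat x_\tau-\hat x_0)\ge\frac12\sum_{k<\tau}\tilde h(\hat z_k)-C.$$

Let $W_H\le W$ be the convex function obtained by keeping only $H$ terms in (4). At least $H$ steps of the block have zero reference, and $h_0=f\ge0$. These steps contribute at least $W_H(\hat x_\tau)$ to $X$. Since $\Pr(\tau>k)\ge1/2$ for $k\le H$, the expected contribution of the block is at least $Z/4-C$, where

$$Z=1+\sum_{k=1}^H\tilde h(\hat z_k)+\frac1H\sum_{k=1}^HW_H(\hat x_k).$$

We now show that $Z\ge c\psi$. By convexity, the average $\bar z=H^{-1}\sum_{k=1}^H\hat z_k$ satisfies $\tilde h(\bar z)\le Z/H$ and $W_H(\bar z^x)\le Z$. It is nearly a steady state, because

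$$\|E\bar z\|=\frac{\|\hat x_{H+1}-\hat x_1\|}{H}\le\frac{C\sqrt Z}{H}\le\frac{CZ}{H}.$$

As $E$ has full row rank, there are $\theta=CZ/H$ and $d$ with $\|d\|\le\rho$ such that $s'=(\bar z+\theta d)/(1+\theta)$ satisfies $Es'=0$. Since $\tilde h(d)\le C$ and $W_H(d^x)\le1$, convexity gives

$$h_r(s')=\tilde h(s')\le CZ/H,\qquad W_H(s'^x)\le Z.$$

Suppose that $Z<\mu\rho^2H$. Then the optimal $H$-step trajectory from $s'^x$ visits the ball of radius $\rho$, so $W(s'^x)\le Z+1\le2Z$. Hence $\gamma_{2Z}(r)\le CZ/H$, and (23) with $w=2Z$ gives $\psi\le CZ$. If instead $Z\ge\mu\rho^2H$, then $\psi\le1+HG\le CZ$ directly.

The terms of $X$ after the last block are nonnegative. Summing over the blocks gives $\mathbb E\,\mathcal R^\pi\ge N(c\psi-C)$, which proves (21).

**Proof of (22).** Choose $r^\circ$ with $s(r^\circ)\neq0$. By uniqueness of the minimizer, $V(r^\circ)<0$. Let $(\sigma_t)$ be the stationary Markov chain on $\{-1,1\}$ that changes sign with probability $\alpha/2$, where $0<\alpha<1$. For $T-N<t\le T$, put

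$$r_t=\sigma_tr^\circ,\qquad r_t'=\sigma_{t-1}r^\circ.$$

Let both be zero at earlier times. The two references have the same law, and their path lengths are at most $2\bar RN\le L$.

Up to terms independent of $u$, the cost equals $Y(u,\mathbf r)=F(u)-\langle\mathbf r,x\rangle$, where

$$F(u)=\sum_{t<T}f(z_t)+\|x_T\|_{P+\Pi}^2\ge0,\qquad\langle\mathbf r,x\rangle=2\sum_{t<T}r_t^\top Qx_t+2r_T^\top Px_T.$$

Write $Y^\star=\inf_uY$, and let $(u,x)$ be generated by $\pi$ on $\mathbf r$. The state $x_t$ depends only on signs before time $t$, and $\mathbb E[\sigma_t\mid\sigma_i,\ i<t]=(1-\alpha)\sigma_{t-1}$. Hence $\mathbb E\langle\mathbf r,x\rangle=(1-\alpha)\mathbb E\langle\mathbf r',x\rangle$. Since $F\ge0$,

$$\mathbb E\,Y(u,\mathbf r)\ge(1-\alpha)\,\mathbb E\,Y(u,\mathbf r')\ge(1-\alpha)\,\mathbb E\,Y^\star(\mathbf r')=(1-\alpha)\,\mathbb E\,Y^\star(\mathbf r).$$

Thus $\mathbb E\,\mathcal R^\pi\ge-\alpha\,\mathbb E\,Y^\star(\mathbf r)$.

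Now $Y^\star\le X^\star+\sum_{t<T}V(r_t)$ and $V\le0$. The expected number of jumps is at most $1+\alpha N$. Lemma IV.4 therefore yields

$$\mathbb E\,\mathcal R^\pi\ge\alpha\Big(\frac{N-1}{2}|V(r^\circ)|-C(2+\alpha N)\Big).$$

A sufficiently small constant $\alpha$ gives (22). ∎

The dependence of the constants on $\bar R$ cannot be removed, even for $g=0$ and $x_0=0$, despite the remark after the proof of Theorem IV.1 in [1]. In that case, scaling the reference scales the regret quadratically and the path length linearly. By (22), the coefficient of $L(T)$ must then grow in proportion to $\bar R$.

### C. When the Regret Is Linear in the Path Length

**Corollary IV.5.** Let Assumptions 1–3 hold.

(a) For every instance,

$$\mathcal R^{\rm BSI}(\mathbf r)\le C(1+L(T))\log\Big(e+\frac{T}{1+L(T)}\Big).$$

(b) Regret $O(1+L(T))$, uniformly over horizons and references, is achievable if and only if

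$$\sup_{\|r\|\le\bar R}W(s(r)^x)<\infty.\tag{24}$$

If (24) holds, BSI achieves it. If (24) fails, then $\mathcal M(T,2\bar R)\to\infty$ as $T\to\infty$.

(c) Condition (24) holds in each of the following cases:

- $g$ is finite everywhere, which includes the setting of [1];
- only the input is constrained, that is, $\operatorname{dom}g=\mathbb R^n\times U$, and $A$ has spectral radius at most $1$;
- every $s(r)$ lies in the interior of $\operatorname{dom}g$.

*Proof.* For (a), use Lemma III.2 in Theorem IV.1(i), with $w=1+c^{-1}\log(e+T/(1+L(T)))$.

For (b), condition (24) says that $\bar\gamma_w=0$ for some finite $w$, so it is sufficient by Theorem IV.1(i). If it fails, then $\bar\gamma_w>0$ for all finite $w$. By monotonicity, $\mathcal E(T,2\bar R)\ge\min\{w,T\bar\gamma_w\}$ for every $w\ge1$. Thus $\mathcal E(T,2\bar R)\to\infty$, and (21) applies.

In the first two cases of (c), every state can reach the ball of radius $\rho$ at finite cost. In the first case, use a stabilizing feedback. In the second, use the following known fact [15]: if $(A,B)$ is stabilizable and $A$ has spectral radius at most $1$, every state can be driven asymptotically to zero with inputs in any prescribed neighborhood of zero. So $W$ is finite and convex, hence continuous, and (24) follows from (6).

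In the third case, $(1+\theta)s(r)\in\operatorname{dom}f$ for some $\theta>0$. The construction in Lemma III.2 applies to any steady state in $\operatorname{dom}f$, with $D$ and $G$ replaced by its norm and cost. It gives $W((1+\theta/2)s(r)^x)<\infty$. Since $0$ is interior to $\operatorname{dom}W$, so is $s(r)^x$. The function $W$ is continuous on that interior, and the points $s(r)^x$ form a compact set. ∎

## V. Examples

All three examples are scalar, with $Q=R=1$, $\Pi=0$ and $x_0=0$. The rates refer to the range of $L$ in Theorem IV.1(ii).

**Input saturation.** Let $x_{t+1}=2x_t+u_t$, $|u_t|\le1$ and $\bar R=4$. The feasible steady states are $(x,-x)$ with $|x|\le1$. For $r=4$ the best one is $x=1$, and using $x=1-d$ loses $2d(2+d)\ge4d$ per step.

The distance $d_t=1-x_t$ obeys $d_{t+1}\le2d_t$, and every step with $d_t\le1/2$ costs at least $1/4$ in (4). Hence $W(1)=\infty$ and $W(1-d)\ge\frac14\log_2\frac1{2d}$. It follows that $\bar\gamma_w\ge2^{1-4w}$. Together with Lemma III.2, this gives

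$$\mathcal M(T,L)=\Theta\big(L\log(e+T/L)\big).$$

So Corollary IV.5(a) is sharp, and no policy attains $O(1+L(T))$ on this system.

**An intermediate rate.** Let $x_{t+1}=x_t+u_t$ and $\bar R=2$, with the convex constraints $x\le1$ and $1-x-u\le2\sqrt{1-x}$. Then $s(r)^x=\min\{r,1\}$. Restricting steady states to $x\le1-d$ loses $\Theta(d)$ per step for the worst reference $r=2$.

The constraint reads $d_{t+1}/4\le\sqrt{d_t/4}$. Thus, as $d\to0$, it takes $\Omega(\log\log(1/d))$ steps to reach $d_t>1/2$. The choice $d_{t+1}=\min\{1,2\sqrt{d_t}\}$ reaches the origin in the same order of steps, each of cost at most $2$. So $W(1-d)=\Theta(\log\log(1/d))$. Since $W$ is convex and $W(-2)\le8$, we obtain

$$\mathcal M(T,L)=\Theta\big(L\log\log(e^e+T/L)\big).$$

**Slow references.** Let $x_{t+1}=x_t+u_t$, $g(x,u)=|u|$ and $\bar R=1$. Here BSI has regret $O(1+L(T))$. We show that no policy has regret $O(1+\sum_t|\Delta r_t|^p)$ for any $p>1$. The argument adapts the ski rental lower bound [16].

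Fix an integer $h\ge1$, and put $H=100h$, $b=1/H$ and $\delta=b/h$. Use $N$ blocks of length $203H$. In each block, the reference rises linearly from $0$ to $b$ in $h$ steps and stays there for $H$ steps. With probability $1/2$, independently across blocks, it stays for another $100H$ steps. It then falls to $0$ in $h$ steps and remains there. Thus $|\Delta r_t|\le\delta$.

An offline controller can rest at zero in blocks with a short stay, at cost at most $1.02b$. It can follow the reference exactly in the other blocks, at cost at most $2.02b$. Its expected cost per block is at most $1.52b$.

For a causal policy, let $y$ be the largest state during the first $H$ steps at height $b$. It does not depend on whether the stay is extended. Let $y'$ be the largest state during the extension, if there is one. Let $q_j$ be the state of least modulus in the last $100H$ steps of block $j$, and put $q_0=0$.

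The cost $\sum|u_t|$ between the visits to $q_{j-1}$ and $q_j$ is at least $2y-|q_{j-1}|-|q_j|$. If the stay is extended, the same holds with $y'$ in place of $y$. Add the tracking costs and use

$$H(b-y)_+^2+y\ge\tfrac34b,\qquad100H(b-y')_+^2+2y'\ge1.99b,\qquad100Hq_j^2-2|q_j|\ge-0.01b.$$

The expected total cost is then at least $(0.75+0.995-0.01)bN$. The expected regret is therefore at least $bN/5\ge10^{-6}\delta T$, whereas $\sum_t|\Delta r_t|^p\le\delta^pT$. Taking first $h$ and then $N$ large proves the claim.

## VI. Conclusion

We determined the minimax dynamic regret of online LQT with convex constraints and penalties, up to constants that depend on the instance. The rate is set by the trade-off between steady state optimality and the cost of returning to the origin. The linear path length bound of [1] extends exactly to the instances satisfying (24), and at most a logarithmic factor is lost on the others. BSI requires the constrained regulator value function, so it is computationally heavier than a gradient step. Cheaper implementations, sharp constants and process noise remain open.

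## Appendix I: Proof of Lemma III.1

Let $q(z)=\|x\|_Q^2+\|u\|_R^2$. By detectability, $A_o=A-K_oQ^{1/2}$ is Schur stable for some $K_o$. Let $M\succeq I$ solve $A_o^\top MA_o=M-I$. Write $Ax+Bu=A_ox+(K_oQ^{1/2}x+Bu)$ and apply Young's inequality with parameter $1/(2\|M\|)$. For some $k>0$, this gives

$$\|Ax+Bu\|_M^2\le\|x\|_M^2-\tfrac12\|x\|^2+kq(z).$$

With $\Pi=M/(2k)$, the quadratic part of $f$ is at least $q(z)/2+\|x\|^2/(4k)$, which is positive definite. This proves item 1. If $Q\succ0$, then $q$ is already positive definite and $\Pi=0$ suffices.

Trajectories with $\sum_if(z_i)\le b$ satisfy $\|z_i\|^2\le b/\mu$. By lower semicontinuity and Fatou's lemma, they form a compact set under coordinatewise convergence. Hence finite infima in (4) are attained, and $W$ has closed sublevel sets. Convexity follows from linearity of (1), and $W(x)\ge\mu\|x\|^2$ from item 1. Take $v(y)$ to be the first input of an optimal trajectory. This proves item 2.

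Since $f$ is convex and finite near $0$, with $f(0)=0$, we have $f(z)\le C\|z\|$ near $0$. A stabilizing linear feedback then gives $W(x)\le C\|x\|$ near $0$. This proves item 3.

Finally, along any trajectory from $x$,

$$\sum_{i<N}f(z_i)=\sum_{i<N}(q+g)(z_i)+\|x\|_\Pi^2-\|x_N\|_\Pi^2.$$

If $\sum(q+g)$ is finite, so is $\sum f$. If $\sum f$ is finite, then $x_N\to0$. Letting $N\to\infty$ proves item 4. ∎

## Appendix II: Proof of Theorem III.3

Write $O_r=O_{w,r}$ and $s^\star=s_w(r)$.

**Proof of (10).** The triple $(1,0,x)$ is feasible, which gives the upper bound. For any feasible triple, convexity gives $W(x)\le(1-\varepsilon)w+\varepsilon W(y)$, which gives the lower bound.

**Existence of a minimizer.** Take a minimizing sequence along which $(\varepsilon_k,s_k)$ converges, and let $\varepsilon=\lim\varepsilon_k$.

- If $0<\varepsilon<1$, then $y_k$ converges. The limit is feasible and optimal by lower semicontinuity.
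- If $\varepsilon=1$, then $y_k\to x$, and $(1,0,x)$ is optimal by lower semicontinuity of $W$.
- If $\varepsilon=0$, the offset constraint gives $s_k\to s^\star$. Also, $\mu\|\varepsilon_ky_k\|^2\le\varepsilon_k^2W(y_k)\to0$. Hence $x=s^{\star x}$, and $(0,s^\star,0)$ is feasible with value zero.

From here on, $(\varepsilon,s,y)$ is a minimizer for $(x,r)$.

**Proof of (11).** By (6), $O_{r'}(s)\le O_r(s)+k_1\|r-r'\|$, where $k_1=2\beta D+\beta/(2\mu)$. Let $\theta=\min\{1,k_1\|r-r'\|\}$. If $\theta=0$, the triple remains feasible for $r'$. Otherwise, define

$$\varepsilon'=\varepsilon+\theta(1-\varepsilon),\qquad\varepsilon'y'=\varepsilon y+\theta(1-\varepsilon)s^x.$$

Then $x=(1-\varepsilon')s^x+\varepsilon'y'$. The offset constraint for $r'$ is trivial if $\theta=1$. If $\theta<1$, it follows from

$$(1-\varepsilon')O_{r'}(s)\le(1-\varepsilon)(O_r(s)+\theta)\le\varepsilon'.$$

So $(\varepsilon',s,y')$ is feasible for $(x,r')$. By convexity of $W$, its value is at most $\Phi_w(x,r)+\theta(a+w)$.

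**Proof of (12).** If $\varepsilon=0$, then $(x,u)=s=s^\star$ and $x^+=x$, so both sides vanish. Let $\varepsilon>0$, and put $\varphi=f(y,v(y))$ and $y^+=Ay+Bv(y)$. Convexity, the offset constraint and $\mu\|y\|^2\le\varphi$ give

$$\ell_r(x,u)-V_w(r)\le(1-\varepsilon)O_r(s)+\varepsilon\big(\varphi+\beta\bar R\|y\|+G\big)\le C\varepsilon(1+\varphi).$$

Since $x^+=(1-\varepsilon)s^x+\varepsilon y^+$, the triple $(\varepsilon,s,y^+)$ is feasible for $(x^+,r)$, and $W(x^+)<\infty$. It remains to prove

$$\Phi_w(x,r)-\Phi_w(x^+,r)\ge c\,\varepsilon(1+\varphi).\tag{25}$$

Suppose that $\|y^+\|>\rho/4$. Then $\varphi\ge\mu\|(y,v(y))\|^2\ge c$. The triple $(\varepsilon,s,y^+)$ lowers the value by $\varepsilon\varphi$, which proves (25).

Suppose instead that $\|y^+\|\le\rho/4$. Define $\varepsilon'=(1-\kappa)\varepsilon$ and

$$(1-\varepsilon')s'=(1-\kappa)(1-\varepsilon)s+\kappa s^\star,$$

$$\varepsilon'y'=\varepsilon y^++\kappa(1-\varepsilon)(s^x-s^{\star x})-\kappa\varepsilon s^{\star x}.$$

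Then $x^+=(1-\varepsilon')s'^x+\varepsilon'y'$, and $s'$ is a convex combination of $s$ and $s^\star$. Since $O_r(s^\star)=0$, convexity gives $(1-\varepsilon')O_r(s')\le\varepsilon'$.

The offset constraint also gives $(1-\varepsilon)\|s-s^\star\|\le\varepsilon$. Therefore

$$\|\varepsilon'y'\|\le\varepsilon(\rho/4+\kappa+\kappa D)=\varepsilon\rho/2.$$

As $\kappa\le1/4$, we get $\|y'\|\le\rho$ and $W(y')\le1$. So $(\varepsilon',s',y')$ is feasible. Using $\kappa a=2$,

$$\Phi_w(x^+,r)\le(1-\kappa)\varepsilon(a+1)\le\varepsilon(a-1).$$

The value has fallen by at least $\varepsilon(1+W(y))\ge\varepsilon(1+\varphi)$, which proves (25). ∎

## Appendix III: Proof of Lemma IV.4

Choose $K$, $c_K\ge1$ and $\theta\in(0,1)$ with $\|(A-BK)^i\|\le c_K\theta^i$ for all $i\ge0$. Put $\rho'=\rho/(2c_K(1+\|K\|))$. Choose $\eta>0$ so small that

$$\theta e^\eta<1,\qquad\frac{D(e^\eta-1)}{1-\theta e^\eta}\le\rho'.$$

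Follow the optimal trajectory in (4) from $x_0$ until the first time $t_0$ with $\|x_{t_0}\|\le\rho'$. Then $t_0\le C$, and these steps contribute at most $C$ to $X$. If $T\le t_0$, the terminal terms are bounded as well and we are done.

Otherwise, let $\mathcal T$ consist of $t_0$ and of $t$ and $t+1$ for every $t$ with $\Delta r_t\ne0$. For $t\ge t_0$, define

$$\varepsilon_t=e^{-\eta\operatorname{dist}(t,\mathcal T)},\qquad\bar s_t=(1-\varepsilon_t)s(r_t).$$

We have $\varepsilon_i\le e^{\eta|t-i|}\varepsilon_t$. Since $\bar s_t=0$ on $\mathcal T$, we also have $\|\bar s_i-\bar s_{i-1}\|\le D(e^\eta-1)\varepsilon_i$, including at jumps.

Apply $u_t=\bar s_t^u-K\xi_t$, where $\xi_t=x_t-\bar s_t^x$. Then $\xi_{t+1}=(A-BK)\xi_t-(\bar s_{t+1}^x-\bar s_t^x)$, so

$$\|\xi_t\|\le c_K\theta^{t-t_0}\rho'+c_KD(e^\eta-1)\sum_{i=t_0+1}^t\theta^{t-i}\varepsilon_i\le2c_K\rho'\varepsilon_t.$$

Hence $z_t=(1-\varepsilon_t)s(r_t)+\varepsilon_td_t$ with $\|d_t\|\le\rho$. By convexity, $h_{r_t}(z_t)\le\varepsilon_th_{r_t}(d_t)\le C\varepsilon_t$. Finally, $\sum_t\varepsilon_t\le C|\mathcal T|\le C(1+2k)$ and $\|x_T\|\le C$. ∎
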